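# Intrinsic and Extrinsic Matérn Gaussian Processes on Manifolds of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth compact submanifold of Euclidean space, the intrinsic Matérn prior and the restriction of an ambient Matérn prior have the same posterior contraction rates. We ask how smooth the manifold must be for this to hold, and which prior is better when it fails. For a $d$-dimensional manifold of Hölder regularity $\alpha>1$ and priors of smoothness $\nu>1$, we find three regimes, separated by the sharp thresholds $\nu+d/2$ and

$$\alpha_c=\max\Big\{\nu-1,\ \nu+\tfrac d2-\sqrt{\tfrac d2\big(\nu+\tfrac d2-1\big)}\Big\}<\nu .$$

If $\alpha\ge\nu+d/2$, the two contraction exponents agree at every regression function. If $\alpha_c\le\alpha<\nu+d/2$, the extrinsic exponent is at least as large at every regression function, and can be strictly larger. Only for $\alpha<\alpha_c$ can the intrinsic prior be polynomially faster, and there we determine the largest possible gap. The proofs show that intrinsically smooth functions inherit the roughness of the embedding in a form that ambient functions can reproduce.

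## 1 Introduction

There are two standard ways to put a Matérn prior on a submanifold $\mathcal M\subset\mathbb R^D$. The *intrinsic* prior is built from the Laplace–Beltrami operator (Borovitskiy et al., 2020). The *extrinsic* prior is a Euclidean Matérn process evaluated on $\mathcal M$. Rosa, Borovitskiy, Terenin and Rousseau (2023) proved the same contraction rates for both, and concluded that rates are too coarse to tell them apart.

Their manifold is infinitely smooth. This allows them to identify both reproducing kernel Hilbert spaces (RKHSs) with one Sobolev space of order $\nu+d/2$. Scanned surfaces and anatomical shapes, which motivate these models, need not have that many derivatives. Both priors remain well defined on such manifolds, so one can still ask which learns faster.

One might expect roughness to favor the intrinsic prior, which is given the geometry. One might also expect the extrinsic prior to be unable to exploit more smoothness than the manifold has. We show that both expectations are wrong.

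**Contributions.** We prove that on a manifold of regularity $\alpha<\nu+d/2$ the extrinsic prior exploits intrinsic smoothness up to an explicit level $\beta_*>\alpha$, and that this level is sharp. We prove that the intrinsic prior saturates at the regularity of the manifold, even for linear regression functions. Finally, we compare the two priors at every square-integrable regression function through two sharp inequalities, which give the three regimes above.

## 2 Background

We consider regression with random design,

$$x_i\sim p_0,\qquad y_i\mid x_i\sim \mathrm N(f_0(x_i),\sigma^2),\qquad i=1,\dots,n,$$

with independent observations, a centered Gaussian process prior, and the matching Gaussian likelihood. The posterior is denoted by $\Pi(\cdot\mid\boldsymbol x,\boldsymbol y)$.

### 2.1 Posterior Contraction Rates

Performance is measured by the posterior risk

$$R_n(f_0)=\mathbb E_{\boldsymbol x,\boldsymbol y}\,\mathbb E_{f\sim\Pi(\cdot\mid\boldsymbol x,\boldsymbol y)}\|f-f_0\|^2_{L^2(p_0)} .$$

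We write $R_n^{\mathrm i}$ and $R_n^{\mathrm e}$ for the intrinsic and extrinsic priors. Our starting point is the following extension of a Euclidean theorem of van der Vaart and van Zanten (2011).

**Result 1** (Rosa et al., 2023). *Let $\mathcal M$ be a smooth compact $d$-dimensional submanifold without boundary, and let $p_0$ have a density bounded above and away from zero. If $\nu,\beta>d/2$ and $f_0\in H^\beta(\mathcal M)\cap B^\beta_{\infty,\infty}(\mathcal M)$, then $R_n^{\mathrm i}(f_0)$ and $R_n^{\mathrm e}(f_0)$ are both $O(n^{-2\min(\beta,\nu)/(2\nu+d)})$.*

### 2.2 Related Work

Yang and Dunson (2016) and Tang et al. (2024) obtain near-optimal rates for extrinsic priors with random bandwidth. The latter cover intrinsic Hölder classes of any order on smooth manifolds. In their result for general sets, approximability of $f_0$ by the RKHS is a hypothesis. Hamm and Steinwart (2021) allow irregular supports, but measure smoothness in the ambient space. Rosa and Rousseau (2024) treat graph Laplacian priors on manifolds of finite regularity $\alpha\ge\max(\beta+3,6)$. Durastanti (2026) compares the two Matérn priors on the sphere.

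Approximation by restricted kernels is studied by Fuselier and Wright (2012) and Hangelbroek et al. (2026). Traces of Sobolev spaces on rough sets are described by Jonsson and Wallin (1984) in terms of jets, without reference to a Laplace–Beltrami operator. We know of no earlier extrinsic rate for intrinsic smoothness $\beta>\alpha$, and no earlier separation of the two priors' contraction exponents on a fixed closed manifold.

## 3 Posterior Contraction Rates on Manifolds of Finite Smoothness

For $\alpha=k+a$ with $k$ an integer and $0<a\le1$, let $\mathcal{CH}^\alpha$ denote the functions with bounded derivatives up to order $k$ whose $k$th derivatives are $a$-Hölder. Thus $\mathcal{CH}^2=C^{1,1}$.

**Assumption 2.** $\mathcal M\subset\mathbb R^D$ is a compact connected submanifold without boundary, of dimension $d<D$. Locally, after a rigid motion, it is the graph of a $\mathcal{CH}^\alpha$ function, where $\alpha>1$. It carries the induced metric and volume measure $\mu$.

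**Assumption 3.** The density of $p_0$ with respect to $\mu$ is bounded above and away from zero, $\sigma^2>0$ is known, and $f_0\in L^2(\mathcal M)$.

Let $-\Delta$ be the self-adjoint operator of the form $\int|\nabla f|^2d\mu$, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$, $j\ge0$. Let $E_l$ be the projection onto the eigenfunctions with $2^l\le\sqrt{1+\lambda_j}<2^{l+1}$. The intrinsic Sobolev and Besov spaces are defined by

$$\|f\|^2_{H^\beta(\mathcal M)}=\sum_j(1+\lambda_j)^\beta\langle f,e_j\rangle^2,\qquad \|f\|_{B^\beta(\mathcal M)}=\sup_{l\ge0}2^{l\beta}\|E_lf\|_{L^2(\mathcal M)} .$$

They make sense for every $\beta>0$, however rough $\mathcal M$ is, and $H^\beta(\mathcal M)\subset B^\beta(\mathcal M)$.

**Definition 4** (Priors and exponents). Fix $\nu>0$ and put $s=\nu+d/2$. The *intrinsic prior* has kernel proportional to $\sum_{j\ge0}(2\nu/\kappa^2+\lambda_j)^{-s}e_j(x)e_j(x')$. The *extrinsic prior* is the restriction to $\mathcal M$ of a Matérn process of smoothness $\nu$ on $\mathbb R^D$. Amplitudes and length scales are arbitrary and fixed. For $\tau\in\{\mathrm i,\mathrm e\}$, the *contraction exponent* at $f_0$ is

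$$r_\tau(f_0)=\sup\big\{\beta\ge0:\ R_n^\tau(f_0)=O\big(n^{-2\beta/(2\nu+d)}\big)\big\}.$$

We will see that $0\le r_\tau(f_0)\le\nu$. The proofs of the theorems below are in Appendix B.

### 3.1 Intrinsic Matérn Gaussian Processes

**Theorem 5.** *Let Assumptions 2 and 3 hold.*

*(a) For $0<\beta\le\nu$, we have $R^{\mathrm i}_n(f_0)=O(n^{-2\beta/(2\nu+d)})$ if and only if $f_0\in B^\beta(\mathcal M)$.*

*(b) Suppose that $\alpha<\nu$, and that some local graph function of $\mathcal M$ lies in $H^t_{\mathrm{loc}}$ for no $t>\alpha$. Then for all $v\in\mathbb R^D$ outside a proper linear subspace, the function $f_0(x)=\langle v,x\rangle$ satisfies*

$$r_{\mathrm i}(f_0)=\alpha<\nu=r_{\mathrm e}(f_0).$$

So roughness does not harm the intrinsic prior on its own smoothness classes. However, on *every* manifold whose regularity is exactly $\alpha<\nu$ in the sense of (b), it learns a generic linear function polynomially more slowly than the extrinsic prior.

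### 3.2 Extrinsic Matérn Gaussian Processes

We now test the extrinsic prior on the intrinsic classes. Define

$$\beta_*=\alpha+\min\Big\{1,\ \frac{(\alpha-1)(s-\alpha)}{s-1}\Big\}=\min\Big\{\alpha+1,\ s-\frac{(s-\alpha)^2}{s-1}\Big\}\quad\text{if }\alpha<s,$$

and $\beta_*=s$ if $\alpha\ge s$.

**Theorem 6.** *Let Assumptions 2 and 3 hold, and let $f_0\in B^\beta(\mathcal M)$ for some $\beta>0$. Then there is a $C>0$ such that*

$$R_n^{\mathrm e}(f_0)\le C\,n^{-\frac{2\min(\beta,\nu,\beta_*)}{2\nu+d}} .$$

In a graph chart $x\mapsto(x,w(x))$, even an eigenfunction of $\Delta$ generally has only $\alpha$ derivatives. An argument based on smoothness in charts therefore stops at $\beta=\alpha$. To go further, we show that the high frequencies of an intrinsically smooth $f$ equal, up to a smoother remainder, those of $w$ multiplied by a coefficient $b$. This coefficient is the vertical part of the Riemannian gradient of $f$. The identity comes from a cancellation that uses the fact that the metric is induced by the embedding.

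An ambient function with vertical derivative $b$ picks up exactly these oscillations when restricted to $\mathcal M$. But $b$ is itself rough, and can only be imitated down to some scale. With $h=n^{-1/(2\nu+d)}$ the usual resolution of the posterior, the best such scale is $h^{(s-\alpha)/(s-1)}$. This second scale produces the quadratic term in $\beta_*$. Neither term in $\beta_*$ can be improved.

**Theorem 7.** *Let $1\le d<D$, let $\alpha>1$ be non-integer, and suppose $\beta_*<\nu$. There are a manifold satisfying Assumption 2 and a function $f_0\in\bigcap_{\beta>0}H^\beta(\mathcal M)$ such that, under Assumption 3,*

$$R_n^{\mathrm e}(f_0)\asymp n^{-\frac{2\beta_*}{2\nu+d}},\qquad R_n^{\mathrm i}(f_0)\asymp n^{-\frac{2\nu}{2\nu+d}} .$$

Since $\beta_*$ is continuous in $\alpha$, the exponent in Theorem 6 cannot be increased for integer $\alpha$ either.

### 3.3 Summary of Results

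The two priors can be compared at each individual regression function.

**Theorem 8.** *Under Assumptions 2 and 3, every $f_0\in L^2(\mathcal M)$ satisfies*

$$\min\{r_{\mathrm i}(f_0),\beta_*\}\ \le\ r_{\mathrm e}(f_0)\ \le\ \max\{1,s/\alpha\}\;r_{\mathrm i}(f_0).$$

*Moreover, for all $1\le d<D$ and $1<\alpha<s$, there are $\mathcal M$ and $f_0$ with $r_{\mathrm e}(f_0)=\nu$ and $r_{\mathrm i}(f_0)=\alpha\nu/s$.*

For $\nu>1$, the inequality $\beta_*\ge\nu$ is equivalent to

$$\alpha\ge\alpha_c=\max\Big\{\nu-1,\ s-\sqrt{d(s-1)/2}\Big\}.$$

For $\nu\le1$ it always holds, and we set $\alpha_c=1$. Theorems 7 and 8 give the following, where in the last case an integer $\alpha$ is first increased slightly.

**Corollary 9.** *Among manifolds of regularity $\alpha>1$:*

1. *If $\alpha\ge s$, then $r_{\mathrm e}=r_{\mathrm i}$ for every $\mathcal M$ and $f_0$.*
2. *If $\alpha_c\le\alpha<s$, then $r_{\mathrm e}\ge r_{\mathrm i}$ for every $\mathcal M$ and $f_0$, and the inequality can be strict.*
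3. *If $\alpha<\alpha_c$, then both $r_{\mathrm e}>r_{\mathrm i}$ and $r_{\mathrm e}<r_{\mathrm i}$ occur.*

In particular, the extrinsic rate of Result 1 holds on all $\mathcal{CH}^\alpha$ manifolds and all intrinsic Sobolev classes if and only if $\alpha\ge\alpha_c$.

## 4 Examples

A compactly supported scalar function $w\in\mathcal{CH}^\alpha(\mathbb R^d)$ defines a manifold $\mathcal M_w$ as follows. Take a smooth closed connected hypersurface of $\mathbb R^{d+1}\subset\mathbb R^D$ that coincides with $\mathbb R^d\times\{0\}$ inside a sufficiently large box. Replace this flat piece by the graph of $w$.

**Corrugations at all scales.** Let $\psi$ be a compactly supported orthonormal wavelet with more than $\alpha+1$ derivatives and vanishing moments, and put

$$\omega(x)=\sum_{j\ge0}\sum_{k\in\mathbb Z}2^{-j\alpha}\psi(2^jx-k).\tag{1}$$

For non-integer $\alpha$, we have $\omega\in\mathcal{CH}^\alpha(\mathbb R)$ and $\omega\notin H^\alpha$ on any interval (Meyer, 1992). Theorem 7 uses a cylinder over the graph of $\omega$, with $f_0$ equal to arclength. Theorem 5(b) applies to the same manifold. For $d=1$, $\nu=5/2$ and $\alpha=3/2$, the risks decay with the following powers of $1/n$.

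| Regression function | Intrinsic | Extrinsic |
|---|---|---|
| Arclength, smoothly cut off | $5/6$ | $5/8$ |
| Generic linear function | $1/2$ | $5/6$ |

**Separated corrugations.** The example in Theorem 8 places oscillations of different frequencies in disjoint patches. The regression function is the height of the surface, amplified by a different factor in each patch.

**Bounded curvature.** For $\nu=5/2$, the value used in the experiments of Rosa et al. (2023), we have $\alpha_c=2$ for curves and $\alpha_c<2$ for $d\ge2$. So on a $C^{1,1}$ manifold of any dimension, the extrinsic Matérn-$5/2$ prior never has a smaller contraction exponent than the intrinsic one.

## 5 Conclusion

Contraction rates do distinguish the two Matérn priors once the manifold has fewer than $\nu+d/2$ derivatives. As regularity decreases, the first difference to appear favors the extrinsic prior. The intrinsic prior can win only below $\alpha_c$, which is less than $\nu$ when $\nu>1$. Our results concern fixed hyperparameters, untruncated priors and $\alpha>1$. They do not cover learned length scales or polyhedral surfaces.

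## References

- S. Alinhac. Paracomposition et opérateurs paradifférentiels. *Comm. Partial Differential Equations*, 1986.
- H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
- J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 1981.
- V. Borovitskiy, A. Terenin, P. Mostowsky and M. P. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2020.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- C. Durastanti. Spectral Bayesian regression on the sphere. arXiv:2601.20528, 2026.
- E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numer. Anal.*, 2012.
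- M. Gubinelli, P. Imkeller and N. Perkowski. Paracontrolled distributions and singular PDEs. *Forum Math. Pi*, 2015.
- T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 2021.
- T. Hangelbroek, C. Rieger and G. B. Wright. Kernel approximation beyond the native space – with applications to approximation on manifolds. arXiv:2606.28564, 2026.
- A. Jonsson and H. Wallin. *Function Spaces on Subsets of $\mathbb R^n$*. Harwood, 1984.
- G. Kerkyacharian and D. Picard. Minimax or maxisets? *Bernoulli*, 2002.
- Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.
- M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems 11*, 1999.
- P. Rosa, V. Borovitskiy, A. Terenin and J. Rousseau. Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2023. arXiv:2309.10918.
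- P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909, 2024.
- L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. *J. Differential Geom.*, 1992.
- S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.*, 2003.
- T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286, 2024.
- A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 2011.
- Y. Yang and D. Dunson. Bayesian manifold regression. *Ann. Statist.*, 2016.
- T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.*, 2003.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 2013.

## A Preliminaries

Constants implied by $\lesssim$ never depend on the sample size, the scale $h\le1$, or frequency indices. Note that $2\beta/(2\nu+d)=\beta/s$.

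### A.1 Kernels and Charts

The manifold admits a compatible smooth structure, in which its metric is continuous and hence comparable to a smooth one. The min–max principle gives $1+\lambda_j\asymp(1+j)^{2/d}$. The heat kernel $q_t$ is continuous and satisfies $q_t\lesssim1+t^{-d/2}$ (Saloff-Coste, 1992). The intrinsic kernel is a multiple of $\int_0^\infty t^{s-1}e^{-2\nu t/\kappa^2}q_t\,dt$, so it is continuous and bounded.

Up to equivalent norms, the intrinsic RKHS $\mathbb H_{\mathrm i}$ is $H^s(\mathcal M)$. The extrinsic RKHS $\mathbb H_{\mathrm e}$ consists of the restrictions of functions in $H^m(\mathbb R^D)$, with the quotient norm, where

$$m=\nu+D/2=s+(D-d)/2 .$$

We measure approximation by the $K$-functionals

$$K_\tau(t,f)=\inf_{F\in\mathbb H_\tau}\big(\|f-F\|^2_{L^2(p_0)}+t^2\|F\|^2_{\mathbb H_\tau}\big)^{1/2}.$$

Each is a norm in $f$ dominated by the $L^2$ norm, so it is subadditive over $L^2$-convergent series.

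A *chart* is a map $u(x)=(x,w(x))$, in suitable Euclidean coordinates $(x,z)\in\mathbb R^d\times\mathbb R^{D-d}$, that sends a ball $U$ onto an open subset of $\mathcal M$. We take $w\in\mathcal{CH}^\alpha$ to be defined on all of $\mathbb R^d$ with compact support. On $U$ we write $f$ for $f\circ u$. Put

$$J=\nabla w,\qquad g=I+J^\top J,\qquad a=A(J)=\sqrt{\det g}\;g^{-1}.$$

The matrix $a$ is uniformly elliptic, and $\sqrt{\det g}\,\Delta f=\partial_i(a^{ik}\partial_kf)$ weakly on $U$. Repeated indices are summed.

Fix finitely many charts $(u_l,U_l)$ and functions $\theta_l\in C_c^\infty(\mathbb R^D)$ such that $\sum_l\theta_l=1$ on $\mathcal M$ and $\mathcal M\cap\operatorname{supp}\theta_l\subset u_l(U_l)$. Fix $\chi_l\in C_c^\infty(U_l)$ equal to one near the corresponding compact subset of $U_l$.

### A.2 Littlewood–Paley Decompositions

Let $\varphi$ be smooth and radial, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. Let $S_j$ be the Fourier multiplier $\varphi(2^{-j}\xi)$, and put $P_0=S_0$ and $P_j=S_j-S_{j-1}$. On $\mathbb R^d$, the spaces $B^t=B^t_{2,\infty}$ and $\mathcal C^t=B^t_{\infty,\infty}$ are defined by $\|P_jv\|_2\lesssim2^{-jt}$ and $\|P_jv\|_\infty\lesssim2^{-jt}$, respectively.

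We use Bernstein's inequalities and the usual embedding and interpolation properties of these spaces; see Bahouri et al. (2011). In particular $\mathcal{CH}^t\subset\mathcal C^t$, and compactly supported elements of $\mathcal C^t$ lie in $B^t$.

A function *has frequency $2^j$* if its spectrum lies in $2^{j-2}\le|\xi|\le2^{j+2}$. Products $S_{j-4}v\cdot P_jv'$ have frequency $2^j$. If $v_j$ has frequency $2^j$ and $\|v_j\|_2\le C2^{-jt}$, then $\|\sum_jv_j\|_{B^t}\lesssim C$.

**Result 10** (Paralinearization; Bony, 1981). *If $A$ is smooth and $J\in\mathcal C^\rho$ is real and vector-valued, with $\rho>0$, then $A(J)-\sum_{l\ge4}S_{l-4}(A'(J))\,P_lJ$ belongs to $\mathcal C^t$ for all $t<2\rho$.*

**Lemma 11.** *Let $0<\gamma\le1$ and $\gamma<\rho$. Let $Q_j$ be the multiplier $\Psi(2^{-j}\xi)$, with $\Psi$ smooth and supported in $1/2\le|\xi|\le2$. Let $a,J\in\mathcal C^\rho$, let $A$ be smooth, and let $q\in L^2\cap B^t$ with $0\le t\le\rho$. Then*

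$$\|Q_j(aq)-a\,Q_jq-q\,Q_ja\|_2\lesssim2^{-j(t+\gamma)},\tag{2}$$

$$\|Q_jA(J)-A'(J)\,Q_jJ\|_\infty\lesssim2^{-j(\rho+\gamma)}.\tag{3}$$

*In particular, multiplication by $a$ is bounded on $L^2\cap B^t$.*

*Proof.* We may take $j\ge6$. The convolution kernel $k_j$ of $Q_j$ has integral zero, and $\int|k_j(y)||y|^e\,dy\lesssim2^{-je}$ for $e\ge0$. The expression in (2) therefore equals

$$\Gamma(a,q)(x)=\int k_j(y)\,\big(a(x-y)-a(x)\big)\big(q(x-y)-q(x)\big)\,dy .$$

Write $\bar a=S_{j-4}a$ and $\bar q=S_{j-4}q$. The location of the spectra gives $\Gamma(\bar a,\bar q)=0$, so $\Gamma(a,q)=\Gamma(a,q-\bar q)+\Gamma(a-\bar a,\bar q)$.

For the first term, use $|a(x-y)-a(x)|\lesssim|y|^\gamma$ and $\|q-\bar q\|_2\lesssim2^{-jt}$. For the second, put $\gamma'=\max(0,t+\gamma-\rho)$. Either $\gamma'=0$, or $\gamma'<t$ and $\gamma'\le1$. In both cases $\|\bar q(\cdot-y)-\bar q\|_2\lesssim|y|^{\gamma'}$. Together with $\|a-\bar a\|_\infty\lesssim2^{-j\rho}$, this proves (2).

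For (3), apply $Q_j$ to Result 10, noting that $\rho+\gamma<2\rho$. Only terms with $|l-j|\le2$ survive. For these,

$$|S_{l-4}(A'(J))(x-y)-A'(J)(x)|\lesssim2^{-j\gamma}+|y|^\gamma .$$

Each therefore contributes $A'(J)Q_jP_lJ+O(2^{-j(\rho+\gamma)})$, and summing over $l$ gives (3). The last claim is (2) with $Q_j=P_j$. ∎

### A.3 Polynomial Approximation

Let $[F]_{e,O}$ be the Sobolev–Slobodeckij seminorm of order $e$ on a ball $O\subset\mathbb R^N$. For balls with bounded overlap, $\sum_O[F]^2_{e,O}\lesssim\|F\|^2_{H^e}$. The next statement combines the Bramble–Hilbert lemma (Dupont and Scott, 1980) with Sobolev embedding and scaling.

**Result 12.** *If $F\in H^e(\mathbb R^N)$ and $O$ has radius $h$, there is a polynomial $\pi$ of degree less than $e$ such that $\sup_O|\nabla^i(F-\pi)|\lesssim h^{e-i-N/2}[F]_{e,O}$ for all integers $0\le i<e-N/2$.*

## B Proofs

We use Propositions 13–17, which are proved in Appendices C–F.

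*Proof of Theorem 5.* Minimizing one eigenfunction coefficient at a time gives

$$K_{\mathrm i}(h^s,f)^2\asymp\sum_l\min\{1,(2^lh)^{2s}\}\,\|E_lf\|^2_{L^2}.$$

For $0<\beta<s$, this is $O(h^{2\beta})$ if and only if $f\in B^\beta(\mathcal M)$. Part (a) now follows from Proposition 13.

For (b), linear functions lie in $\mathbb H_{\mathrm e}$, so $r_{\mathrm e}=\nu$ by Proposition 13. Proposition 16 and part (a) give $r_{\mathrm i}\ge\alpha$. By (a), the vectors $v$ for which $r_{\mathrm i}>\alpha$ form a linear subspace.

Suppose this subspace is all of $\mathbb R^D$. Then all affine functions lie in $B^{\alpha+\gamma}(\mathcal M)$ for some $0<\gamma<\min(1,\alpha-1)$. In any chart and for any $\chi\in C_c^\infty(U)$, Proposition 14(b) applied to the components of $w$ gives

$$\|P_j(\chi w)-\chi\,Jg^{-1}J^\top P_jw\|_2\lesssim2^{-j(\alpha+\gamma)} .$$

On the other hand, (2) with $a=\chi$, $q=w$, $t=\alpha$ and $\rho=\alpha+1$ gives

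$$\|P_j(\chi w)-\chi P_jw\|_2\lesssim2^{-j(\alpha+\gamma)} .$$

The matrix $I-Jg^{-1}J^\top=(I+JJ^\top)^{-1}$ has a bounded inverse. Subtracting the two estimates therefore gives $\|\chi P_jw\|_2\lesssim2^{-j(\alpha+\gamma)}$, and so $\chi w\in B^{\alpha+\gamma}$. This contradicts the hypothesis. ∎

*Proof of Theorem 6.* The spaces $B^\beta(\mathcal M)$ are nested, so we may replace $\beta$ by $\min(\beta,\nu,\beta_*)$. Apply Propositions 15 and 13. ∎

*Proof of Theorem 7.* The hypothesis implies $1<\alpha<\beta_*<\nu$. Take $\mathcal M=\mathcal M_w$, where $w(x)=\omega(x_1)$ on $(-1,2)^d$ and $\omega$ is given by (1). Let $\ell(x_1)=\int_0^{x_1}\sqrt{1+\omega'^2}$.

The coordinates $(\ell(x_1),x_2,\dots,x_d)$ map this part of $\mathcal M$ isometrically onto a Euclidean box. Let $f_0$ be smooth and compactly supported in these coordinates, and equal to $\ell(x_1)$ over $[0,1]^d$. The operator $\Delta$ preserves the class of smooth compactly supported functions of these coordinates. Hence $f_0\in H^\beta(\mathcal M)$ for all $\beta$. The intrinsic rate follows from Theorem 5(a) and Proposition 13(a).

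Let $F\in H^m(\mathbb R^D)$. Its restriction to $\mathbb R^{d+1}$ lies in $H^{s+1/2}$ by the flat trace theorem. Let $F_{x'}$ be the further restriction to the $(x_1,z_1)$-plane with $x'=(x_2,\dots,x_d)$ fixed. Plancherel's theorem gives

$$\int\|F_{x'}\|^2_{H^{s+1/2}(\mathbb R^2)}\,dx'\lesssim\|F\|^2_{H^m}.$$

Apply Proposition 17 to $F_{x'}$, square, and integrate over $x'\in[0,1]^{d-1}$. This yields $K_{\mathrm e}(h^s,f_0)\gtrsim h^{\beta_*}$ for small $h$. Proposition 15 gives the matching upper bound, and Proposition 13(c) gives the extrinsic rate. ∎

*Proof of Theorem 8.* If $0<\beta<r_{\mathrm i}(f_0)$, then $f_0\in B^\beta(\mathcal M)$ by Theorem 5(a). Theorem 6 then gives the first inequality.

Next let $0<\beta<r_{\mathrm e}(f_0)$ and $0<t<\min(\alpha,s)$. By Proposition 16, every $F\in\mathbb H_{\mathrm e}$ satisfies

$$\|E_lf_0\|_{L^2}\lesssim\|f_0-F\|_{L^2}+2^{-lt}\|F\|_{\mathbb H_{\mathrm e}} .$$

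By Proposition 13, $\|E_lf_0\|_{L^2}\lesssim K_{\mathrm e}(2^{-lt},f_0)\lesssim2^{-lt\beta/s}$. Theorem 5(a) gives $r_{\mathrm i}(f_0)\ge t\beta/s$, which proves the second inequality.

For the example, choose disjoint balls of radii $2k^{-2}$, $k\ge1$, with centers $c_k$ in a bounded subset of $\mathbb R^d$. Let $\eta\neq0$ be smooth and supported in the open unit ball. Put

$$\eta_k=\eta(k^2(\cdot-c_k)),\qquad o_k(x)=\eta_k(x)\cos(2^kx_1),\qquad w=\sum_k2^{-k\alpha}o_k .$$

The summands of $w$ have disjoint supports and are uniformly bounded in $\mathcal{CH}^\alpha$, so $w\in\mathcal{CH}^\alpha$. Let $\vartheta=\nu/s$ and $N=2\lceil m\rceil$. Define

$$f_0=\sum_kk^{-N-2}\,2^{-k\alpha\vartheta}\,o_k$$

on the graph of $w$, and $f_0=0$ on the rest of $\mathcal M_w$.

The function $2^{-k\alpha}o_k$ is the restriction to $\mathcal M_w$ of an ambient function. Namely, multiply the height $z_1$ by a fixed cutoff in $z$, and by a rescaled cutoff in $x$ that is supported in the $k$th ball and equals one on $\operatorname{supp}\eta_k$. This function has $H^m$ norm $O(k^N)$. Hence

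$$K_{\mathrm e}(t,2^{-k\alpha}o_k)\lesssim\min(2^{-k\alpha},tk^N)\le2^{-k\alpha(1-\vartheta)}\,t^\vartheta k^N .$$

Summing gives $K_{\mathrm e}(t,f_0)\lesssim t^\vartheta$. Thus $r_{\mathrm e}(f_0)=\nu$, and so $r_{\mathrm i}(f_0)\ge\alpha\vartheta$.

If $r_{\mathrm i}(f_0)>\alpha\vartheta$, then Theorem 5(a) and Proposition 14(a) give $f_0\in H^t(\mathbb R^d)$ for some $t>\alpha\vartheta$. Peetre's inequality gives $\|o_k\|_{H^{-t}}\lesssim2^{-kt}\|\eta_k\|_{H^t}$. For large $k$, therefore,

$$k^{-N-2-2d}\,2^{-k\alpha\vartheta}\lesssim\langle f_0,o_k\rangle_{L^2(\mathbb R^d)}\lesssim2^{-kt}\|\eta_k\|_{H^t}.$$

Since $\|\eta_k\|_{H^t}$ grows at most polynomially in $k$, this is impossible. ∎

## C Characterizing Contraction Rates

We show that polynomial contraction rates are equivalent to approximation rates. This follows the maxiset viewpoint of Kerkyacharian and Picard (2002) and the use of $K$-functionals by Smale and Zhou (2003). The ingredients are known: a leave-one-out bound (Zhang, 2003), an identity of Zhdanov and Kalnishkan (2013), and a variance bound of Opper and Vivarelli (1999).

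**Proposition 13.** *For either prior, any $f_0\in L^2(\mathcal M)$ and $0<\beta\le\nu$:*

*(a) $n^{-\nu/s}\lesssim R_n(f_0)\lesssim1$.*

*(b) $R_n(f_0)=O(n^{-\beta/s})$ if and only if $K(h^s,f_0)=O(h^\beta)$.*

*(c) If $K(h^s,f_0)\asymp h^\beta$ for small $h$, then $R_n(f_0)\asymp n^{-\beta/s}$.*

*Proof.* Let $k$ be the kernel, $k_x=k(x,\cdot)$, and $\mathbf K_n$ the kernel matrix. Let $v_n$ be the posterior variance, and let $\bar m_n$ be the posterior mean computed from the noiseless values $f_0(x_i)$. Put

$$\mathsf B_n=\mathbb E\|\bar m_n-f_0\|^2_{L^2(p_0)},\qquad\mathsf V_n=\mathbb E\int v_n\,dp_0 .$$

If the posterior mean at $x$ is $\sum_ia_iy_i$, then $v_n(x)=\|k_x-\sum_ia_ik_{x_i}\|_{\mathbb H}^2+\sigma^2\sum_ia_i^2$. The noise variance of the posterior mean is thus at most $v_n(x)$, so

$$\mathsf B_n+\mathsf V_n\le R_n(f_0)\le\mathsf B_n+2\mathsf V_n .\tag{4}$$

The function $\bar m_n$ attains the minimum

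$$L_n=\min_{F\in\mathbb H}\Big\{\sum_{i\le n}(f_0-F)(x_i)^2+\sigma^2\|F\|^2_{\mathbb H}\Big\}=\sigma^2f_0(\boldsymbol x)^\top(\mathbf K_n+\sigma^2)^{-1}f_0(\boldsymbol x),$$

with $L_0=0$ and $\bar m_0=0$. Let $\delta_n=(f_0-\bar m_n)(x_{n+1})$ and $c_n=1+v_n(x_{n+1})/\sigma^2$. Then $\mathbb E\delta_n^2=\mathsf B_n$, and $1\le c_n\lesssim1$ because $k$ is bounded. Block inversion of $\mathbf K_{n+1}+\sigma^2$, whose last Schur complement is $\sigma^2c_n$, gives

$$(f_0-\bar m_{n+1})(x_{n+1})=\frac{\delta_n}{c_n},\qquad L_{n+1}-L_n=\frac{\delta_n^2}{c_n},\qquad\big[\mathbf K_{n+1}(\mathbf K_{n+1}+\sigma^2)^{-1}\big]_{n+1,n+1}=\frac{v_n(x_{n+1})}{\sigma^2c_n}.$$

*Bias.* The first identity and exchangeability give

$$\mathsf B_n\lesssim\frac{\mathbb EL_{n+1}}{n+1}\le K\Big(\frac\sigma{\sqrt{n+1}},f_0\Big)^2 .\tag{5}$$

The second gives $\sigma^2\,\mathbb E\|\bar m_n\|^2_{\mathbb H}\le\mathbb EL_n\le\sum_{i<n}\mathsf B_i$. Taking $F=\bar m_n$ in the definition of $K$, we get for all $t>0$

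$$K(t,f_0)^2\le\mathsf B_n+t^2\sigma^{-2}\sum_{i<n}\mathsf B_i .\tag{6}$$

*Variance.* Let $\vartheta_1\ge\vartheta_2\ge\dots$ be the eigenvalues of $\mathbb E_{x\sim p_0}[k_x\otimes k_x]$ on $\mathbb H$. The quadratic form of this operator is $\|F\|^2_{L^2(p_0)}$. The third identity, exchangeability and concavity of $T\mapsto\operatorname{tr}T(T+\sigma^2)^{-1}$ give

$$\mathsf V_n\lesssim\sum_j\frac{\vartheta_j}{n\vartheta_j+\sigma^2}.$$

The reverse inequality follows from $v_n(x)=\sigma^2\langle k_x,(\sum_ik_{x_i}\otimes k_{x_i}+\sigma^2)^{-1}k_x\rangle_{\mathbb H}$ and operator convexity of the inverse.

We claim that $\vartheta_j\asymp j^{-2s/d}$, which gives $\mathsf V_n\asymp n^{-\nu/s}$. For the intrinsic prior this follows from the growth of $\lambda_j$ and min–max.

For the extrinsic prior, cover $\mathcal M$ by $O(h^{-d})$ balls of radius $h$ with bounded overlap. By Result 12, a fixed space of piecewise polynomials of dimension $O(h^{-d})$ approximates every $F$ in $L^2(\mathcal M)$ within $Ch^s\|F\|_{H^m}$. This gives the upper bound. Conversely, take $\gtrsim h^{-d}$ disjoint bumps of radius $h$ centered on $\mathcal M$. A combination $F$ with coefficients $a_i$ satisfies $\|F\|^2_{H^m}\lesssim h^{-2\nu}\sum a_i^2$, by interpolation between integer orders, and $\|F\|^2_{L^2(\mathcal M)}\gtrsim h^d\sum a_i^2$. Min–max gives the lower bound.

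*Conclusion.* Parts (a) and (b) follow from (4)–(6), taking $t=n^{-1/2}$ and using $\beta/s<1$ and monotonicity of $K$. For (c), take $t=\epsilon n^{-1/2}$ in (6) and bound the sum using (5). This gives

$$\mathsf B_n\ge(c\epsilon^{2\beta/s}-C\epsilon^2)\,n^{-\beta/s},$$

and the bracket is positive for small fixed $\epsilon$. ∎

## D The Structure of Intrinsically Smooth Functions

From now on $\rho=\alpha-1$. Part (b) below says that $f$ is paracontrolled by $w$, in the terminology of Gubinelli et al. (2015). Subtracting such a term is in the spirit of the "good unknown" of Alinhac (1986).

**Proposition 14.** *Fix a chart, $\chi\in C_c^\infty(U)$ and $f\in B^\beta(\mathcal M)$.*

*(a) If $0<\beta\le\alpha$, then $\|\chi f\|_{B^\beta}\lesssim\|f\|_{B^\beta(\mathcal M)}$.*

*(b) If $\beta=\alpha+\gamma$ with $0<\gamma\le1$ and $\gamma<\rho$, then $b=\chi Jg^{-1}\nabla f$ belongs to $B^\rho$, and for $j\ge4$*

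$$\|P_j(\chi f)-S_{j-4}b\cdot P_jw\|_2+\|P_j(\chi f)-b\cdot P_jw\|_2\lesssim2^{-j\beta}.$$

*Proof.* The space $H^1(\mathcal M)$ is the form domain $W^{1,2}(\mathcal M)$. So $f\mapsto\chi f$ is bounded from $L^2(\mathcal M)$ to $L^2$ and from $H^1(\mathcal M)$ to $H^1$. Real interpolation gives (a) for $\beta<1$. It also gives $\beta=1$ once (a) is known for some $\beta\in(1,2]$.

Let $1<\beta\le\alpha+1$. By induction on $\lceil\beta/2\rceil$, if $\beta>2$ we may assume (a) at level $\beta-2$.

*Step 1: the source term.* Let $G=\partial_i(a^{ik}\partial_kf)$. We claim that $\chi G\in B^{\beta-2}$.

If $\beta>2$, then $G=\sqrt{\det g}\,\Delta f$ with $\Delta f\in B^{\beta-2}(\mathcal M)$ and $\beta-2\le\rho$. The claim follows from (a) and Lemma 11. The same argument shows that $f\mapsto\chi G$ is bounded from $B^{2+\epsilon}(\mathcal M)$ to $B^\epsilon$ for $0<\epsilon<\min(1,\rho)$. It is also bounded from $H^1(\mathcal M)$ to $H^{-1}$. Interpolation covers $1<\beta\le2$.

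*Step 2: an elliptic estimate.* If $v\in L^2$ has frequency $2^j$ and $j$ is large, then

$$\|v\|_2\lesssim2^{-2j}\|a^{ik}\partial_i\partial_kv\|_2 .\tag{7}$$

Indeed, write $a=S_la+(a-S_la)$ and integrate by parts in the first term. For large $l$ this gives

$$-\langle a^{ik}\partial_i\partial_kv,v\rangle\ge\big(c\,2^{2j}-C_l2^j-C\|a-S_la\|_\infty2^{2j}\big)\|v\|_2^2 .$$

Fix $l$ large, and then take $j$ large.

*Step 3: proof of (a).* Fix $0<\gamma\le1$ with $\gamma<\rho$. Suppose that, for some $0\le t\le\rho$, we have $\chi f\in H^1\cap B^{1+t}$ for all $\chi\in C_c^\infty(U)$. This holds with $t=0$. Put $q=\chi\nabla f=\nabla(\chi f)-f\nabla\chi$, so that $q\in L^2\cap B^t$. Then

$$\partial_i(a^{ik}q_k)=\chi G+a^{ik}\,\partial_i\chi\,\partial_kf .$$

The last term is in $B^t$ by Lemma 11, and $f\nabla\chi\in B^{1+t}$. Apply $P_j$ to the equation and use (2) with $Q_j=2^{-j}\partial_iP_j$. Since $2^{-jt}\le2^{j(1-t-\gamma)}$, we get

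$$\big\|a^{ik}\partial_i\partial_kP_j(\chi f)+q_k\,\partial_iP_ja^{ik}\big\|_2\lesssim2^{j(2-\beta)}+2^{j(1-t-\gamma)} .\tag{8}$$

The second term on the left has norm $O(2^{j(2-\alpha)})$. By (7), $\chi f\in B^{\min(\beta,\alpha,1+t+\gamma)}$. Finitely many iterations give $\chi f\in B^{\min(\beta,\alpha)}$, with all bounds linear in $\|f\|_{B^\beta(\mathcal M)}$.

*Step 4: the cancellation.* Now let $\beta=\alpha+\gamma$. By Step 3 we may take $t=\rho$, so the right side of (8) is $O(2^{j(2-\beta)})$. Also $b=Jg^{-1}q\in B^\rho$ by Lemma 11.

Write $\zeta=P_jw$, $\zeta_{il}=\partial_i\partial_l\zeta$ and $J_l=\partial_lw$. By (3), replacing $\partial_iP_ja^{ik}$ in (8) by $(A^{ik})'(J)[\partial_i\nabla\zeta]$ costs $O(2^{j(2-\beta)})$. Differentiating $A=\sqrt{\det g}\,g^{-1}$, where $g_{lr}=\delta_{lr}+J_l\cdot J_r$, gives

$$(A^{ik})'(J)[\partial_i\nabla\zeta]=\sqrt{\det g}\,\Big(g^{ik}g^{lr}\,\zeta_{il}\cdot J_r-g^{il}g^{kr}\,\zeta_{il}\cdot J_r-g^{il}g^{kr}\,J_l\cdot\zeta_{ir}\Big).$$

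The first and third terms cancel after relabeling indices, because $\zeta_{il}=\zeta_{li}$. The second, multiplied by $q_k$, equals $-a^{il}\,b\cdot\zeta_{il}$. Hence

$$\big\|a^{ik}\big(\partial_i\partial_kP_j(\chi f)-b\cdot\partial_i\partial_kP_jw\big)\big\|_2\lesssim2^{j(2-\beta)} .\tag{9}$$

The function $f_j^\sharp=P_j(\chi f)-S_{j-4}b\cdot P_jw$ has frequency $2^j$. Since $b\in B^\rho$, $\gamma<\rho$ and $\gamma\le1$,

$$\|b-S_{j-4}b\|_2\lesssim2^{-j\gamma},\qquad\|\nabla^eS_{j-4}b\|_2\lesssim2^{j(e-\gamma)}\quad(e=1,2).$$

Also $\|\nabla^eP_jw\|_\infty\lesssim2^{j(e-\alpha)}$. The product rule and (9) give $\|a^{ik}\partial_i\partial_kf_j^\sharp\|_2\lesssim2^{j(2-\beta)}$. By (7), $\|f^\sharp_j\|_2\lesssim2^{-j\beta}$. Replacing $S_{j-4}b$ by $b$ costs the same amount. ∎

## E Approximation by Ambient Functions

**Proposition 15.** *If $f\in B^\beta(\mathcal M)$ and $0<\beta\le\min(\nu,\beta_*)$, then $K_{\mathrm e}(h^s,f)\lesssim h^\beta$.*

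*Proof.* In a chart, define for $v\in L^2(\mathbb R^d)$

$$\mathcal K(v)=\inf_{F\in H^m(\mathbb R^D)}\big\{\|v-F\circ u\|_2+h^s\|F\|_{H^m}\big\}.$$

This is a seminorm bounded by $\|v\|_2$. It suffices to prove $\mathcal K(\chi f)\lesssim h^\beta$. Indeed, if $F_l$ approximates $\chi_lf$ in the $l$th chart, then $\sum_l\theta_lF_l$ approximates $f$, and multiplication by $\theta_l$ is bounded on $H^m$.

*Two extensions.* Let $v$ have spectrum in $|\xi|\le2^{j+1}$. For $\eta\in C_c^\infty(\mathbb R^{D-d})$, put

$$F(x,z)=v(x)\,\eta\big(2^j(z-S_jw(x))\big).$$

We have $\|\nabla^eS_jw\|_\infty\lesssim2^{j(e-1)}$ for $e\ge1$. The chain rule and Bernstein's inequality give $\|F\|_{H^e}\lesssim2^{j(e-(D-d)/2)}\|v\|_2$ for integers $e\ge0$. By interpolation, $\|F\|_{H^m}\lesssim2^{js}\|v\|_2$.

The functions $2^j(w-S_jw)$ take values in a fixed ball. If $\eta=1$ on that ball, then $F\circ u=v$. If $\eta$ is a coordinate function on that ball, then $F\circ u$ is $2^jv$ times a component of $w-S_jw$. For scalar and vector-valued $v$ respectively, we obtain

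$$\mathcal K(v)\lesssim h^s2^{js}\|v\|_2,\qquad\mathcal K\big(v\cdot(w-S_jw)\big)\lesssim h^s2^{j(s-1)}\|v\|_2 .\tag{10}$$

Applying the first bound to each $P_jv$ gives, for any $v\in B^t$ with $0<t<s$,

$$\mathcal K(v)\lesssim\sum_j\min\{1,(2^jh)^s\}\,2^{-jt}\|v\|_{B^t}\lesssim h^t\|v\|_{B^t}.\tag{11}$$

With Proposition 14(a), this settles the case $\beta\le\alpha$.

*The case $\beta>\alpha$.* Here $\alpha<\beta<s$, and $\gamma=\beta-\alpha$ satisfies $\gamma\le1$ and $\gamma<\rho$ by the definition of $\beta_*$. Proposition 14(b) gives an $f^\sharp\in B^\beta$ such that

$$\chi f=f^\sharp+\sum_{j\ge4}S_{j-4}b\cdot P_jw=f^\sharp+\sum_{l\ge0}\Phi_l,\qquad\Phi_l=P_lb\cdot(w-S_{l+3}w).$$

The rearrangement is justified by absolute convergence in $L^2$. By (11), $\mathcal K(f^\sharp)\lesssim h^\beta$.

We bound each $\Phi_l$ in two ways. Since $\|P_lb\|_2\lesssim2^{-l(\alpha-1)}$, the second estimate in (10) gives $\mathcal K(\Phi_l)\lesssim h^s2^{l(s-\alpha)}$. Alternatively, $\Phi_l=\sum_{j\ge l+4}P_lb\cdot P_jw$, where the $j$th term has frequency $2^j$. Hence $\|\Phi_l\|_{B^\alpha}\lesssim2^{-l(\alpha-1)}$, and (11) gives $\mathcal K(\Phi_l)\lesssim h^\alpha2^{-l(\alpha-1)}$.

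The first bound increases geometrically in $l$ and the second decreases geometrically. They agree when $2^{-l}=h^{(s-\alpha)/(s-1)}$. Therefore

$$\sum_l\mathcal K(\Phi_l)\lesssim h^{\alpha+(\alpha-1)(s-\alpha)/(s-1)}\le h^\beta .\qquad∎$$

**Proposition 16.** *$\mathbb H_{\mathrm e}$ embeds continuously in $H^{t}(\mathcal M)$ for every $0<t<\min(\alpha,s)$.*

*Proof.* Let $F\in L^2(\mathbb R^D)$ have spectrum in $|\xi|\le2^{j+1}$. We claim that

$$\|F\circ u\|_2+\|F\circ u\|_{B^t}\lesssim2^{j(t+(D-d)/2)}\|F\|_2,\qquad0\le t\le\alpha .$$

For $t=0$ this is Bernstein's inequality in the variable $z$. The chain rule $\partial_i(F\circ u)=(\nabla F\circ u)\cdot\partial_iu$ and Lemma 11 pass from any $t\le\rho$ to $t+1$. Interpolation covers $0<t<1$, so the claim follows.

Summing over dyadic pieces shows that every element of $H^m(\mathbb R^D)$ restricts to a function that is locally in $B^t$ in every chart, for $t<\min(\alpha,s)$. It remains to show that a function $f$ with this local regularity, for some $0<t\le\alpha$, lies in $H^{t'}(\mathcal M)$ for all $0<t'<t$.

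For $t\le1$, the map $(v_l)\mapsto\sum_l\theta_l\,(v_l\circ u_l^{-1})$ is bounded at the levels $L^2$ and $H^1$. Interpolate, and apply it to $v_l=\chi_lf$.

For $1<t'<t\le2$, Lemma 11 gives $a\nabla(\chi_lf)\in H^{t'-1}$. So for $\phi\in H^1(\mathcal M)$,

$$\Big|\int\nabla f\cdot\nabla\phi\,d\mu\Big|=\Big|\sum_l\int_{U_l}a^{ik}\,\partial_k(\chi_lf)\,\partial_i(\theta_l\phi)\,dx\Big|\lesssim\|\phi\|_{H^{2-t'}(\mathcal M)},$$

where we again interpolated between $L^2$ and $H^1$. Duality in the eigenbasis gives $f\in H^{t'}(\mathcal M)$.

For $t>2$, Lemma 11 shows that $\Delta f=(\det g)^{-1/2}\partial_i(a^{ik}\partial_kf)$ is locally in $B^{t-2}$, and we conclude by induction. Continuity of the embedding follows from the closed graph theorem. ∎

## F A Lower Bound on a Rough Curve

Let $\alpha$ be non-integer with $1<\alpha<\nu$, and let $\omega$ be given by (1). Put $\phi(t)=\sqrt{1+t^2}$ and $\ell(x)=\int_0^x\phi(\omega')$.

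**Proposition 17.** *There are $c,h_0>0$ such that for all $h\le h_0$ and all $F\in H^{s+1/2}(\mathbb R^2)$,*

$$\varepsilon:=\|F(\cdot,\omega)-\ell\|_{L^2[0,1]}+h^s\|F\|_{H^{s+1/2}}\ \ge\ c\,h^{\beta_*}.$$

The local polynomial parts of $F$ may be very large. We handle them with a linear independence statement that is uniform over locations and scales.

For $x_0\in\mathbb R$ and $0<h\le1$, let $T$ be the Taylor polynomial of $\omega$ at $x_0$ of degree $\lfloor\alpha\rfloor$. Define the rescaled remainder

$$W(y)=h^{-\alpha}(\omega-T)(x_0+hy),\qquad y\in[0,1].$$

**Lemma 18.** *Fix $N$. Let $\widehat W$ denote either $W'$ or $y\mapsto\int_0^yW$. For every real $c$ and every polynomial $\pi(y,\zeta)$ of degree at most $N$, with coefficient norm $|\pi|$,*

$$\|\pi(\cdot,W)+c\,\widehat W\|_{L^2[0,1]}\gtrsim|\pi|+|c|,$$

*uniformly in $x_0$ and $h$.*

*Proof.* An interval $I$ of length at most one contains the support of some $\psi(2^j\cdot-k)$ with $j\ge0$ and $2^{-j}\asymp|I|$. Integrating against this wavelet shows that the distance in $L^\infty(I)$ from $\omega$ to the polynomials of degree $\lfloor\alpha\rfloor$ is at least $c_0|I|^\alpha$.

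This property passes to every $W$ on subintervals of $[0,1]$, and to uniform limits of such functions. The functions $W$ are bounded in $\mathcal{CH}^\alpha$, so their closure $\mathcal W$ in $C^1[0,1]$ is compact. By Taylor's theorem, no element of $\mathcal W$ is $C^\infty$ on any interval.

By compactness and homogeneity, it suffices to rule out a nontrivial identity $\pi(\cdot,W)+c\widehat W=0$ with $W\in\mathcal W$. There are three cases.

*Case $c=0$.* Choose a nonzero $\pi$ with $\pi(\cdot,W)=0$ and least degree in $\zeta$. This degree is positive, so $\partial_\zeta\pi(y,W(y))\ne0$ at some $y$. The implicit function theorem makes $W$ smooth near $y$, a contradiction.

*Case $W'=\pi(\cdot,W)$.* This differential equation makes $W$ smooth, a contradiction.

*Case $\int_0^yW=\pi(y,W)$.* Differentiating gives $W=\partial_y\pi(\cdot,W)+\partial_\zeta\pi(\cdot,W)\,W'$. Near any point where $\partial_\zeta\pi(\cdot,W)\ne0$, this makes $W$ smooth. So $\partial_\zeta\pi(\cdot,W)=0$ everywhere, and $\partial_\zeta\pi=0$ by the first case. Then $W$ is a polynomial, a contradiction. ∎

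*Proof of Proposition 17.* Since $\varepsilon$ increases with $h$, we may assume that $1/h$ is an integer. Put

$$b=\phi'(\omega'),\qquad\delta=\min(\alpha-1,2),\qquad\gamma_0=\frac{(\alpha-1)(s-\alpha)}{s-1}.$$

All polynomials below have degree bounded in terms of $s$ and $\alpha$.

*Step 1: the fine scale.* Divide $[0,1]$ into intervals $I=[x_0,x_0+h]$. The pieces of the graph of $\omega$ over these intervals lie in discs $O_I$ of radius $Ch$ with bounded overlap. Since $s>3/2$, Result 12 gives polynomials $\pi_I$ with

$$\sup_{O_I}\big(|F-\pi_I|+h|\nabla(F-\pi_I)|\big)\lesssim h^{s-1/2}[F]_{s+1/2,O_I}.\tag{12}$$

Put $\varepsilon_I=h^{-1/2}\big(\|F(\cdot,\omega)-\ell\|_{L^2(I)}+h^s[F]_{s+1/2,O_I}\big)$, so that $\sum_Ih\,\varepsilon_I^2\lesssim\varepsilon^2$. The polynomial

$$\tilde\pi(y,\zeta)=\pi_I\big(x_0+hy,\ T(x_0+hy)+h^\alpha\zeta\big)$$

satisfies $\|\tilde\pi(\cdot,W)-\ell(x_0+h\,\cdot)\|_{L^2[0,1]}\lesssim\varepsilon_I$.

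We now expand the arclength. We have $\omega'(x_0+hy)=T'(x_0+hy)+h^{\alpha-1}W'(y)$, and

$$\phi'(T'(x_0+hy))=b_0+hb_1y+O(h^2),\qquad b_0=b(x_0),\quad b_1=\phi''(\omega'(x_0))\,T''(x_0).$$

In particular $b(x_0+hy)=b_0+hb_1y+O(h^\delta)$. Expand $\phi(\omega')$ to first order around $T'$ and integrate. Using $W(0)=0$ and $\int_0^yy'\,W'(y')\,dy'=yW(y)-\int_0^yW$, we find

$$\ell(x_0+hy)=\pi_0(y)+h^\alpha(b_0+hb_1y)\,W(y)-h^{\alpha+1}b_1\int_0^yW+O(h^{\alpha+\delta}).$$

Here $\pi_0$ is a Taylor polynomial of $\ell(x_0)+\int_{x_0}^{x_0+hy}\phi(T')$, and the error is uniform in $x_0$.

Apply Lemma 18 to $\tilde\pi-\pi_0-h^\alpha(b_0+hb_1y)\zeta$ with $c=h^{\alpha+1}b_1$. This gives

$$h^{\alpha+1}|b_1|+\sup_y\big|\partial_\zeta\tilde\pi(y,W(y))-h^\alpha(b_0+hb_1y)\big|\lesssim\varepsilon_I+h^{\alpha+\delta}.\tag{13}$$

At $x=x_0+hy$ we have $\partial_\zeta\tilde\pi(y,W(y))=h^\alpha\,\partial_z\pi_I(x,\omega(x))$. By (12), $|\partial_z(F-\pi_I)|\lesssim h^{-1}\varepsilon_I\le h^{-\alpha}\varepsilon_I$ on $O_I$. Squaring and summing over $I$ therefore gives

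$$\|\partial_zF(\cdot,\omega)-b\|_{L^2[0,1]}\lesssim h^{-\alpha}\varepsilon+h^\delta .\tag{14}$$

*Step 2: the case $\gamma_0\ge1$.* Here $\beta_*=\alpha+1$. Also $\alpha>2$, so $\delta>1$ and $b_1=b'(x_0)$. The Riemann sums $\sum_Ih\,b_1^2$ converge to $\int_0^1(b')^2$, which is positive because $\omega$ is not affine. Summing the first term of (13) gives $h^{\alpha+1}\lesssim\varepsilon+h^{\alpha+\delta}$. This proves the claim for small $h$.

*Step 3: the case $\gamma_0<1$.* Here $\beta_*=\alpha+\gamma_0$ and $\gamma_0<\delta$. Choose $\bar h\asymp h^{(s-\alpha)/(s-1)}$ with $1/\bar h$ an integer. Define $I$, $O_I$, $\pi_I$ and $W$ as before, now at scale $\bar h$. Taylor expansion gives a polynomial $\pi_1$ such that

$$b(x_0+\bar hy)=\pi_1(y)+\bar h^{\alpha-1}\phi''(\omega'(x_0))\,W'(y)+O(\bar h^\alpha+\bar h^{2\alpha-2}).$$

The factor $\phi''(\omega')$ is bounded away from zero, and $\partial_z\pi_I(x,\omega(x))$ is a polynomial in $(y,W(y))$. For small $\bar h$, Lemma 18 with $\widehat W=W'$ gives

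$$\bar h^{\alpha-1}\lesssim\bar h^{-1/2}\,\|\partial_z\pi_I(\cdot,\omega)-b\|_{L^2(I)} .$$

Square this, multiply by $\bar h$, and sum over $I$. Using (12) at scale $\bar h$ and then (14), we obtain

$$\bar h^{\alpha-1}\lesssim\|\partial_zF(\cdot,\omega)-b\|_{L^2[0,1]}+\bar h^{s-1}\|F\|_{H^{s+1/2}}\lesssim h^{-\alpha}\varepsilon+h^\delta+\bar h^{s-1}h^{-s}\varepsilon .$$

Now $\bar h^{s-1}h^{-s}\asymp h^{-\alpha}$ and $\bar h^{\alpha-1}\asymp h^{\gamma_0}$. Since $\gamma_0<\delta$, the term $h^\delta$ can be absorbed for small $h$. Hence $\varepsilon\gtrsim h^{\alpha+\gamma_0}=h^{\beta_*}$. ∎
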